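\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ji}{{j\to i}}
\newcommand{\itoj}{{i\to j}}
\newcommand{\Nmax}{N_{\max}}

\begin{document}

\title{Size-Independent Buffer Bounds for Bidirectional\\
bittide Systems with Stable Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bittide system fails if any of its elastic buffers overflows or
underflows. We ask whether preventing this requires larger buffers as the
network grows, and show that it does not when links are bidirectional, the
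controllers start together, and the unknown oscillator frequencies are
constant and within a tolerance $\rho\le 300$~ppm. Let the link latencies be
at most $l$ ticks. If occupancies are monitored continuously, a two-valued
controller needs buffers of at most $8+6\rho l$ frames on every such
network. If they are sampled every $p$ ticks, a second controller needs
$O(1+\rho(l+p))$ frames, and this order is optimal. Both bounds account for
individual frames and hold at all times. Neither controller uses frame
contents, a leader, or the size or topology of the network. The bounds
extend, with modified parameters, to frequencies that wander slowly enough
relative to the network diameter. They remove the logarithmic dependence on
diameter found in gradient clock synchronization. In contrast, in the fluid
model with positive latency, every linear controller needs buffers of order
at least $\rho l\log n$ on some $n$-node networks of degree three.
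\end{abstract}

\section{Introduction}

The bittide mechanism lets a network of machines compute in lockstep without
a common clock~\cite{spalink,bms}. At each tick of its own oscillator, a node
sends one frame on every outgoing link and takes one frame from the elastic
buffer of every incoming link. It observes only the occupancies of these
buffers, and must adjust its frequency so that none of them ever overflows
or underflows. Buffer depth is fixed when the hardware is built, and
buffered frames add to the latency of every message. Whether the mechanism
scales therefore depends on how the necessary depth grows with the network.

Lall and Spalink~\cite{source} computed the limiting occupancies under
proportional control, in a fluid model with latencies. As we show in
Section~\ref{sec:lower}, their result implies that on a ring the buffers must
grow linearly with the number of nodes, whatever the gain. They leave open
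the effects of quantization and sampling. The wider problem, posed
in~\cite[\S8]{bms}, is to design a decentralized controller which keeps the
occupancies as small as possible. To our knowledge, the best guarantees that
hold from startup with sampled and quantized measurements come from gradient
clock synchronization, and grow logarithmically with the
diameter~\cite{llw,pals}.

This paper shows that no growth is necessary when the oscillators are
stable. As in~\cite{source}, we assume that all controllers start together.
We prove three results.

The first is for continuously monitored integer occupancies and fixed
latencies. Each node slows by a fixed small amount whenever one of its
buffers is low, and otherwise does nothing. With constant frequencies, a
tolerance of 100~ppm and latencies of at most 1600 ticks, eight frames per
buffer then suffice on every bidirectional network. Theorem~\ref{thm:brake}
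also covers directed networks, in terms of their cycle lengths, and
frequencies that wander at a rate inversely proportional to the diameter.

The second, Theorem~\ref{thm:sampled}, is our main result. It is for the
abstract frame model of~\cite{bms}, in which each node samples on its own
clock and acts after a delay. We also allow arbitrary bounded measurement
errors. For constant frequencies, a single controller keeps the buffers of
every bidirectional network within a bound that depends only on the
tolerance, latency, sample period and error size. Wander at a rate inversely
proportional to the squared diameter is allowed if a bound on the diameter
is known. A consequence is that in the standard message-passing model, with
constant clock rates and a simultaneous start, the skew between neighbors
can be kept bounded independently of the network in spite of adversarial
message delays.

The third consists of lower bounds. The dependence on latency and sample
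period in Theorem~\ref{thm:sampled} is optimal up to a constant factor
(Theorem~\ref{thm:lower}). In the fluid model, no linear controller has a
size-independent bound, even one designed with full knowledge of the graph
(Theorem~\ref{thm:linear}).

\section{Notation}

The network is a directed graph with $n\ge2$ nodes. Its diameter $D$ is the
largest number of edges in a shortest directed path. We call the graph
\emph{bidirectional} if $i\to j$ is an edge whenever $j\to i$ is, and then
call $i$ and $j$ neighbors. The two directions may have different latencies.
The vector of ones is $\one$, and $x^+=\max\{x,0\}$. In estimates,
$x=y\pm z$ means $\abs{x-y}\le z$.

\section{Modeling}

\subsection{Frame model}

We scale time so that the nominal frequency is one. Node $i$ has phase
$\theta_i$, unknown base frequency $\omega_i$ and correction $c_i$. The edge
$j\to i$ has latency $l_\ji$ and ends in a buffer with occupancy $\beta_\ji$.
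Following~\cite{source}, the \emph{frame model} is
\begin{equation}\label{eqn:model}
\begin{aligned}
\dot\theta_i(t)&=\omega_i(t)+c_i(t)\\
\beta_\ji(t)&=\floor{\theta_j(t-l_\ji)}-\floor{\theta_i(t)}+\lambda_\ji
\end{aligned}
\end{equation}
where $\lambda_\ji$ is a constant. The link holds
$\gamma_\ji(t)=\floor{\theta_j(t)}-\floor{\theta_j(t-l_\ji)}$ frames. The sum
of $\beta+\gamma$ around a directed cycle equals the sum of $\lambda$, and so
does not change with time.

\begin{defn}
The system is \emph{admissible}, with tolerance $\rho$, latency bound $l$
and wander rate $a$, if
\begin{itemize}
\item the graph is strongly connected, and $0\le l_\ji\le l$ on every edge;
\item $\abs{\omega_i(t)-1}\le\rho$ for all $i$ and $t$, where
  $0<\rho\le3\times10^{-4}$;
\item $\abs{\omega_i(t)-\omega_i(t')}\le a\abs{t-t'}$ for all $i,t,t'$;
\item $c_i(t)=0$ for $t<0$, and all controllers start at $t=0$.
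\end{itemize}
\end{defn}

The initial phases are arbitrary. When $a=0$, the last item gives the steady
initial conditions of~\cite{source}. As there, we measure each buffer from
its initial occupancy, and define
\[
b_\ji(t)=\beta_\ji(t)-\beta_\ji(0)\qquad \phi_i(t)=\theta_i(t)-\theta_i(0).
\]
If $-B_1\le b_\ji(t)\le B_2$ for all $t\ge0$, then a buffer of $B_1+B_2$
frames which starts with $B_1$ frames never overflows or underflows.

\subsection{Abstract frame model}

The \emph{abstract frame model}~\cite{bms} adds sampling
to~\eqref{eqn:model}. It has integer parameters $0\le d<p$. Node $i$ takes
sample $k=0,1,\dots$ of each of its buffers when $\phi_i=kp$. From samples
$0,\dots,k$ it computes a correction, which is in force while
$kp+d\le\phi_i<(k+1)p+d$. The correction is zero while $\phi_i<d$. We allow
each sample of $b_\ji$ to have an arbitrary error of magnitude at most
$\varepsilon$. The model of~\cite{bms} has $\varepsilon=0$.

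\subsection{Fluid model}

Deleting the floors in~\eqref{eqn:model} gives the \emph{fluid model}, in
which
\begin{equation}\label{eqn:fluid}
b_\ji(t)=\phi_j(t-l_\ji)-\phi_j(-l_\ji)-\phi_i(t).
\end{equation}
With the floors present, \eqref{eqn:fluid} holds with an error of at most
two.

\section{Buffer occupancy with continuous measurements}\label{sec:brake}

Fix an integer $K\ge2$, and consider the frame model with the controller
\begin{equation}\label{eqn:brake}
c_i(t)=\begin{cases}-4\rho&\text{if $b_\ji(t)\le-K$ for some edge $j\to i$}\\
0&\text{otherwise.}\end{cases}
\end{equation}
In the first case we say that node $i$ \emph{brakes}. All frequencies lie in
$[1-5\rho,1+\rho]$, so finitely many frames depart or arrive in any bounded
interval. The corrections are constant between these events, and hence there
is a unique solution.

A braking node runs slower than every free oscillator. One might therefore
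expect the next node to need to brake harder, and the slowdown to grow along
a path. We show that this does not happen, because no node ever brakes for a
whole tick. We assume one of the following.
\begin{itemize}
\item[(A1)] $a=0$.
\item[(A2)] $a\le\rho^2/(4D)$ and $K\ge8+20\rho l$.
\end{itemize}

For $k\in\Z$, define $T_i(k)$ by $\theta_i(T_i(k))=\floor{\theta_i(0)}+k$.
Tick $k$ of node $i$ is the interval $[T_i(k),T_i(k+1))$, and $\delta_i(k)$
is its length. Let
\[
L_i(k)=\max_jT_j(k)-T_i(k)\qquad h=\sup_{i,t}\frac1{\omega_i(t)}.
\]
Thus $L_i(k)\ge0$ is the lead of node $i$ over the last node to reach tick
$k$.

\begin{lem}\label{lem:tick}
Suppose the system is admissible and uses the controller~\eqref{eqn:brake}.
Suppose either that (A1) holds and $\eta=0$, or that (A2) holds and
$\eta=\rho/(2KD)$. Then for all $i$ and $k$
\begin{equation}\label{eqn:tick}
\delta_i(k)\le h+\min\{\eta L_i(k),\rho\},
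\end{equation}
and $b_\ji(t)\ge-K$ on every edge for all $t\ge0$.
\end{lem}

\begin{proof}
The range of the frequencies gives
\begin{equation}\label{eqn:crude}
1-\rho\le\delta_i(k)\le1+6\rho\qquad\abs{L_i(k+1)-L_i(k)}\le7\rho .
\end{equation}
Let $m_\ji=K-1+\gamma_\ji(0)\ge1$. There are no corrections before time zero,
so
\begin{equation}\label{eqn:m}
K-2+(1-\rho)l_\ji<m_\ji<K+(1+\rho)l_\ji .
\end{equation}
For $t$ in tick $k\ge1$ of node $i$ we have
\begin{equation}\label{eqn:btick}
b_\ji(t)=\floor{\theta_j(t-l_\ji)}-\floor{\theta_j(0)}+\gamma_\ji(0)-k,
\end{equation}
which is at most $-K$ exactly when $t<T_j(k-m_\ji)+l_\ji$. During this tick,
node $i$ therefore brakes exactly at the times before
\[
A_i(k)=\max_{j\mid j\to i}\bigl(T_j(k-m_\ji)+l_\ji\bigr).
\]
Let $\alpha_i(k)$ be the time spent braking in tick $k$, and let
$\bar\omega_i(k)$ be the mean of $\omega_i$ over that tick.
Integrating~\eqref{eqn:model} gives
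\begin{equation}\label{eqn:int}
\bar\omega_i(k)\delta_i(k)=1+4\rho\,\alpha_i(k).
\end{equation}

We prove~\eqref{eqn:tick} by induction on $k$, for all nodes at once. On
$[0,T_i(2))$ we have $b_\ji\ge-1$. Hence for $k\le1$ there is no braking and
$\delta_i(k)\le h$. Now suppose~\eqref{eqn:tick} holds up to some $k\ge1$. A
tick spent entirely braking has length at least $1/(1-3\rho)>h+\rho$, so tick
$k$ is not of this kind. Therefore, for every $i$,
\begin{equation}\label{eqn:nofull}
A_i(k)<T_i(k+1)\qquad\alpha_i(k)\ge A_i(k)-T_i(k).
\end{equation}
Under (A2), the first inequality together with~\eqref{eqn:crude}
and~\eqref{eqn:m} shows that on every edge
\[
T_j(k+1)-T_i(k+1)\le(m_\ji+1)(1+6\rho)-l_\ji\le(K+1)(1+6\rho)+8\rho l\le2K .
\]
Summing along a shortest path from the last node to $i$ gives
$L_i(k+1)\le2KD$. So in both cases $\eta L_i(k+1)\le\rho$. Writing
$L=L_i(k+1)$, it remains to show that $\delta_i(k+1)\le h+\eta L$.

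This is clear if $\alpha_i(k+1)=0$. Otherwise, let $j$ attain the maximum in
$A_i(k+1)$ and write $m=m_\ji$. By~\eqref{eqn:nofull},
\begin{equation}\label{eqn:alpha}
0<\alpha_i(k+1)\le T_j(k+1-m)+l_\ji-T_i(k+1)
\le\alpha_i(k)+\delta_j(k-m)-\delta_i(k).
\end{equation}
We also have $\abs{\bar\omega_i(k+1)-\bar\omega_i(k)}\le a(1+6\rho)$.
Substituting into~\eqref{eqn:int} gives
\begin{equation}\label{eqn:convex}
\delta_i(k+1)\le(1-\kappa)\,\delta_i(k)+\kappa\,\delta_j(k-m)+2a
\end{equation}
where $\kappa=4\rho/\bar\omega_i(k+1)\in[3.9\rho,1]$. Under (A1) the
right-hand side is at most $h$, as required.

Under (A2), we use the fact that a node brakes only for a node which is well
behind it. By~\eqref{eqn:alpha} and~\eqref{eqn:crude} we have
$T_j(k+1)-T_i(k+1)>m(1-\rho)-l_\ji$. With~\eqref{eqn:crude}
and~\eqref{eqn:m} this gives
\[
L_j(k-m)\le L-m(1-\rho)+l_\ji+7\rho(m+1)
\le L-(0.99K-2.01-9\rho l)\le L-K/2 .
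\]
Also $L_i(k)\le L+7\rho$. Since $K\ge8$, the induction hypothesis
and~\eqref{eqn:convex} give
\[
\delta_i(k+1)\le h+\eta L+\eta\rho(7-1.95K)+2a\le h+\eta L-\eta\rho K+2a .
\]
As $\eta\rho K=\rho^2/(2D)\ge2a$, the induction is complete.

Finally, if $t$ lies in tick $k+1\ge2$ then $t>A_i(k)$
by~\eqref{eqn:nofull}. Hence~\eqref{eqn:btick} gives
$b_\ji(t)\ge(k-m_\ji)+\gamma_\ji(0)-(k+1)=-K$.
\end{proof}

\begin{thm}\label{thm:brake}
Suppose the frame model is admissible, uses the
controller~\eqref{eqn:brake}, and satisfies (A1) or (A2). If the edge
$j\to i$ lies on a directed cycle of $g$ edges, then for all $t\ge0$
\[
-K\le b_\ji(t)<(g-1)K+g(2+3\rho l).
\]
In particular, if the graph is bidirectional, $a=0$ and $K=2$, then
$-2\le b_\ji(t)<6+6\rho l$ on every edge.
\end{thm}

\begin{proof}
The lower bound is in Lemma~\ref{lem:tick}. By the same lemma every tick has
length at most $h+\rho\le1/(1-2\rho)$. On each edge we therefore have
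$\gamma_\ji(t)>(1-2\rho)l_\ji-1$, while $\gamma_\ji(0)<(1+\rho)l_\ji+1$.
Frames are conserved around the cycle, so the sum of $b$ over its edges is
less than $g(2+3\rho l)$. Each of the other $g-1$ terms of this sum is at
least $-K$.
\end{proof}

Under (A1), Lemma~\ref{lem:tick} also shows that no tick is longer than the
period of the slowest oscillator. Condition (A2) is mild. The hardware
of~\cite{hardware} has a nominal frequency of 125~MHz and a tolerance within
$\rho=10^{-4}$, and the latency used in~\cite{source} is about 34 ticks. For
these values, $K=9$ gives $-9\le b_\ji\le13$ on bidirectional graphs, and a
wander of 1~ppm per second is allowed up to diameter $3\times10^5$.

\section{Buffer occupancy with sampled measurements}\label{sec:sampled}

Inequality~\eqref{eqn:convex} depends on a node reacting at the instant a
frame arrives. With sampling, every hop adds a timing error, and the argument
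no longer applies. We therefore use a different controller, based on two
ideas. First, nodes pass integers to one another through small oscillations
of phase, and integers can be relayed without error. Second, each node plans
its frequency over periods of doubling length. The number of hops over which
a plan must be agreed then grows in proportion to the time available for
agreeing on it. Throughout this section the graph is bidirectional.

\subsection{Local time}

Let $M$ be the smallest multiple of $2p$ for which $q=\rho M$ satisfies the
first inequality in
\begin{equation}\label{eqn:q}
2+\varepsilon+17\rho l+33\rho p\le q\le2+\varepsilon+17\rho l+35\rho p .
\end{equation}
The second inequality then holds also. We measure local time $s$ in units of
$M$ ticks. For $s\ge-d/M$, define $\tau_i(s)$ by $\phi_i(\tau_i(s))=Ms+d$, and
let
\[
x_i(s)=\frac{Ms+d-\tau_i(s)}{q}\qquad
w_i(s)=\frac{\omega_i(\tau_i(s))-1}{\rho}\qquad
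v_i(s)=\frac{c_i(\tau_i(s))}{\rho}.
\]
Then $x_i(-d/M)=0$ and $\abs{w_i}\le1$, and the phase dynamics become exactly
\begin{equation}\label{eqn:x}
x_i'(s)=G\bigl(w_i(s)+v_i(s)\bigr)\qquad G(\xi)=\frac{\xi}{1+\rho\xi}.
\end{equation}
Our controller will have $\abs{v_i}\le15$ whatever it measures. The only
properties of $G$ that we need are
\begin{equation}\label{eqn:G}
G(0)=0\qquad\abs{G'(\xi)-1}\le0.01\quad\text{for }\abs\xi\le16 .
\end{equation}

Let $z_{ij}=x_i-x_j$ be the lead of $i$ over its neighbor $j$, so that
$\abs{z_{ij}'}\le32.32$. For each $s\in\{0,\frac12,1,\dots\}$, node $i$ takes
a sample at local time $s-d/M$, and may use it to choose the correction that
starts at local time $s$. Let $\hat z_{ij}(s)$ be this sample of $b_\ji$,
multiplied by $-1/q$.

\begin{lem}\label{lem:meas}
Suppose the system is admissible and $\abs{v_i}\le15$ for all $i$. Then for
all $s\ge-d/M$
\begin{equation}\label{eqn:bz}
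\abs{b_\ji(\tau_i(s))+qz_{ij}(s)}\le2+17\rho l+q\abs{z_{ij}(s)}/200,
\end{equation}
and for $s\in\{0,\frac12,1,\dots\}$
\begin{equation}\label{eqn:zhat}
\abs{\hat z_{ij}(s)-z_{ij}(s)}\le1+\abs{z_{ij}(s)}/200 .
\end{equation}
\end{lem}

\begin{proof}
Every frequency is $1\pm16\rho$, and is $1\pm\rho$ before time zero. Hence
\[
\phi_j(t-l_\ji)-\phi_j(-l_\ji)=\phi_j(t)\pm17\rho l,
\]
and~\eqref{eqn:fluid} gives $b_\ji(t)=\phi_j(t)-\phi_i(t)\pm(2+17\rho l)$. At
$t=\tau_i(s)$ we have $\phi_i(t)=\phi_j(\tau_j(s))$. So $\phi_j(t)-\phi_i(t)$
is the product of $\tau_i(s)-\tau_j(s)=-qz_{ij}(s)$ and a mean frequency of
node $j$. Since $16\rho\le1/200$, this proves~\eqref{eqn:bz}.

Now apply~\eqref{eqn:bz} at $s-d/M$, and use
$z_{ij}(s-d/M)=z_{ij}(s)\pm32.32\rho p/q$. The error in $\hat z_{ij}(s)$ is
then at most $(2+\varepsilon+17\rho l+33\rho p)/q+\abs{z_{ij}(s)}/200$,
and~\eqref{eqn:q} gives~\eqref{eqn:zhat}.
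\end{proof}

\subsection{The controller}\label{sec:controller}

\emph{Round} $r=0,1,\dots$ is the interval $[r,r+1)$ of local time. Rounds are
grouped into \emph{epochs}. Epoch $e=0,1,\dots$ is $[s_e,s_{e+1})$, where
\[
s_0=0\qquad s_{e+1}=s_e+N_e\qquad N_e=\min\{2^{e+4},\Nmax\}.
\]
The parameter $\Nmax\ge16$ is either a power of two or infinite. When
discussing epoch $e$ we write $N=N_e$ and $N'=N_{e+1}$, so that
$N'\in\{N,2N\}$. Node $i$ holds a \emph{level} $u_i$, which is constant during
each epoch and is zero in epoch~$0$. It also keeps a copy of the level of
each neighbor.

\paragraph{Signaling.} In round $r$, node $i$ chooses a sign
$\sigma_i\in\{-1,1\}$ and applies
\begin{equation}\label{eqn:v}
v_i(s)=\begin{cases}-u_i+10\sigma_i&\text{for }r\le s<r+\frac12\\
-u_i-10\sigma_i&\text{for }r+\frac12\le s<r+1.\end{cases}
\end{equation}
At the end of the round it decodes $\sigma_j$, for each neighbor $j$, as the
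sign of
\begin{equation}\label{eqn:decode}
10\sigma_i-\bigl(2\hat z_{ij}(r+\tfrac12)-\hat z_{ij}(r)-\hat z_{ij}(r+1)\bigr),
\end{equation}
with zero counted as positive. In the first half of each epoch,
$\sigma_i=-1$.

\paragraph{Prediction.} At the middle of the epoch, node $i$ sets
$\Lambda=2(N+N')/N\in\{4,6\}$ and computes, for each neighbor $j$,
\begin{equation}\label{eqn:pi}
\begin{aligned}
\pi_{ij}&=\Lambda\,\hat z_{ij}(s_e+N/2)-(\Lambda-1)\,\hat z_{ij}(s_e)+N'(u_i-u_j)\\
W_{ij}&=\floor{\pi_{ij}/36}-2 .
\end{aligned}
\end{equation}
The number $\pi_{ij}$ predicts the lead of $i$ over $j$ at the end of the next
epoch, if both were to use level zero in that epoch.

\paragraph{Counting.} Node $i$ now sets a counter $U_i=0$. At the start of
each of the remaining $N/2$ rounds it tests whether
\begin{equation}\label{eqn:count}
U_i<N'/8\qquad\text{and}\qquad U_i<U_j+W_{ij}\ \text{ for some neighbor }j.
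\end{equation}
If so, it increases $U_i$ by one and uses $\sigma_i=1$. Otherwise it uses
$\sigma_i=-1$. For $U_j$ it uses the number of positive signs that it has
decoded from $j$ since the middle of the epoch. At the end of the epoch it
sets its next level to
\[
u_i'=36\,U_i/N',
\]
and updates its copies of its neighbors' levels by the same formula.

\medskip
We always have $0\le u_i\le4.5$, and so $\abs{c_i}\le15\rho$. Each correction
depends only on samples already taken at the same node. This is therefore a
controller for the abstract frame model. Since frequencies are positive and
bounded, the closed loop has a unique solution for any given measurement
errors.

\subsection{Bounding the occupancy}

The counting step is the Bellman--Ford iteration~\cite{bellman}, slowed to one
unit per round. We first show that its running time depends on the range of
the values, and not on the size of the graph.

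\begin{lem}\label{lem:count}
Let $R$ and $W_{ij}$ be integers. Suppose there are reals $\xi_i\in[0,R]$ with
$W_{ij}\le\xi_i-\xi_j-1$ on every edge $j\to i$. Start from $U=0$, and in each
round simultaneously increase by one every $U_i$ for which $U_i<R$ and
$U_i<U_j+W_{ij}$ for some neighbor $j$. Then after $2R$ or more rounds
\[
0\le U_i\le\xi_i\qquad U_i\ge U_j+W_{ij}
\]
for all nodes and edges.
\end{lem}

\begin{proof}
Give the edge $j\to i$ weight $W_{ij}$. A walk of $m$ edges ending at $i$ has
weight at most $\xi_i-m$. Let $U_i^*$ be the largest weight of a walk ending
at $i$, where the empty walk is allowed. Then $0\le U_i^*\le\xi_i$ and
$U_i^*\ge U_j^*+W_{ij}$, and a maximizing walk has at most $R$ edges. If
$U\le U^*$ and $U_i<U_j+W_{ij}$, then $U_i<U_i^*\le R$. Hence $U\le U^*$ in
every round, and the condition $U_i<R$ never prevents an increase.

Let $i_0,\dots,i_m=i$ be a maximizing walk. Each initial segment is also
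maximizing, so $U_{i_0}^*=0$ and $U^*$ satisfies the edge inequalities with
equality along the walk. Let $\Delta_k(r)$ be the value of
$U_{i_k}^*-U_{i_k}$ after $r$ rounds. Then $\Delta_0(r)=0$, and node $i_k$
increases its counter whenever $\Delta_k(r)>\Delta_{k-1}(r)$. Therefore
\[
\Delta_k(r+1)\le\max\{\Delta_k(r)-1,\ \Delta_{k-1}(r)\}.
\]
Since $\Delta_k(0)\le R$, induction on $r$ gives
$\Delta_k(r)\le(R+k-r)^+$. As $m\le R$, we have $U_i=U_i^*$ for $r\ge2R$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:sampled}
Suppose the abstract frame model is admissible, has a bidirectional graph,
and uses the controller of Section~\ref{sec:controller}. Suppose that one of
the following holds.
\begin{itemize}
\item[(B1)] $a=0$ and $\Nmax=\infty$.
\item[(B2)] $60D\le\Nmax<\infty$ and $a\le\rho/(3M\Nmax^2)$.
\end{itemize}
Then for all measurement errors of magnitude at most $\varepsilon$, all edges,
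and all $t\ge0$,
\[
\abs{b_\ji(t)}\le175\,(2+\varepsilon+17\rho l+35\rho p).
\]
\end{thm}

\begin{proof}
Let $\nu=1/\Nmax$, which is zero under (B1). Under (B2), two consecutive
epochs last at most $3M\Nmax$ in real time. So in both cases
\[
\abs{w_i(s)-w_i(s_e)}\le\nu\quad\text{for }s_e\le s\le s_{e+2},
\qquad \nu N\le\nu N'\le1 .
\]
Define $H(\xi)=\frac12\bigl(G(\xi+10)+G(\xi-10)\bigr)$. By~\eqref{eqn:G}, for
$\abs\xi\le6$,
\begin{equation}\label{eqn:H}
\abs{H'(\xi)-1}\le0.01\qquad\abs{H(\xi)-\xi}\le0.1 .
\end{equation}
The sign $\sigma_i$ only decides the order of the two halves of a round.
Hence, over $r$ whole rounds of epoch $e$ or of epoch $e+1$, run at level $u$
with any signs, $x_i$ increases by
\begin{equation}\label{eqn:incr}
rH\bigl(w_i(s_e)-u\bigr)\pm1.01\nu r .
\end{equation}

We prove by induction on $e$ that
\begin{itemize}
\item[(i)] in epoch $e$, all copies of the levels are correct;
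\item[(ii)] $\abs{z_{ij}(s_e)}\le150$ and $\abs{z_{ij}(s_{e+1})}\le150$ on
  every edge;
\item[(iii)] $\abs{x_i(s_{e+1})}\le1.25\,s_{e+1}$ at every node.
\end{itemize}
For $e=0$ all levels are zero and $\abs{x_i(0)}\le1.01d/M\le1$.
By~\eqref{eqn:H} and~\eqref{eqn:incr},
$\abs{x_i(16)}\le1+17.6+1.01\le20$. This gives all three statements. Now
assume them for $e$. Let $f_i=w_i(s_e)-u_i$. For an edge $j\to i$, write
$z=z_{ij}$ and $\mu=H(f_i)-H(f_j)$.

\medskip\noindent\emph{Step 1: the lead during epoch $e$.}
By~\eqref{eqn:incr}, for integers $0\le r\le N$,
\begin{equation}\label{eqn:line}
z(s_e+r)=z(s_e)+r\mu\pm2.02\nu r .
\end{equation}
So at integer times $z$ is within $4.04$ of the linear interpolation of its
values at the two ends of the epoch. Every time is within $\frac12$ of an
integer, and $\abs{z'}\le32.32$. By (ii) we obtain
\begin{equation}\label{eqn:171}
\abs{z(s)}\le171\quad\text{for }s_e\le s\le s_{e+1}.
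\end{equation}
By~\eqref{eqn:zhat}, each $\hat z_{ij}(s)$ in this closed interval has error at
most $2$.

\medskip\noindent\emph{Step 2: every sign is decoded correctly.}
For a round $r$ of epoch $e$, equations~\eqref{eqn:x} and~\eqref{eqn:v} show
that $2x_i(r+\frac12)-x_i(r)-x_i(r+1)$ equals
\[
\int_r^{r+1/2}\Bigl(G\bigl(w_i(s)-u_i+10\sigma_i\bigr)
-G\bigl(w_i(s+\tfrac12)-u_i-10\sigma_i\bigr)\Bigr)\,ds .
\]
The two arguments differ by $20\sigma_i\pm2\nu$, and $\nu\le1/16$. So the
integral is $10\sigma_i\pm0.2$. The same holds at node $j$, and the
measurement errors in~\eqref{eqn:decode} total at most $8$. The
quantity~\eqref{eqn:decode} is therefore $10\sigma_j\pm8.4$, which has the
correct sign. All copies of the counters are thus correct, which proves (i)
for $e+1$.

\medskip\noindent\emph{Step 3: the predictions are accurate.}
Define $P_i=x_i(s_{e+1})+N'w_i(s_e)$. We claim that
\begin{equation}\label{eqn:pred}
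\pi_{ij}=P_i-P_j\pm36 .
\end{equation}
Measurement errors contribute at most $2(2\Lambda-1)\le22$
to~\eqref{eqn:pi}. Using~\eqref{eqn:line} with $r=N/2$ and then with $r=N$,
\begin{align*}
\Lambda z(s_e+N/2)-(\Lambda-1)z(s_e)&=z(s_e)+(N+N')\mu\pm4.04\\
&=z(s_{e+1})+N'\mu\pm6.06 .
\end{align*}
By (ii) and~\eqref{eqn:line} we have $N\abs\mu\le302.02$, and so
$N'\abs\mu\le605$. By~\eqref{eqn:H} we have
$\abs{\mu-(f_i-f_j)}\le\abs\mu/99$, and so $N'\mu=N'(f_i-f_j)\pm6.12$. Finally,
\[
z(s_{e+1})+N'(f_i-f_j)+N'(u_i-u_j)=P_i-P_j .
\]
Since $22+6.06+6.12<36$, the claim follows. The definition of $W_{ij}$ now
gives
\begin{equation}\label{eqn:W}
P_i-P_j-144\le36\,W_{ij}\le P_i-P_j-36 .
\end{equation}

\medskip\noindent\emph{Step 4: the counting finishes in time.}
The values $x_i(s_{e+1})$, over all nodes, lie in an interval of length
$2.5N'$. If $N'=2^{e+5}$, this follows from (iii), because $s_{e+1}<N'$.
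Otherwise $N'=\Nmax\ge60D$, and it follows by summing (ii) along shortest
paths. Hence $\max P-\min P\le4.5N'$.

By the second inequality in~\eqref{eqn:W}, Lemma~\ref{lem:count} applies with
$\xi_i=(P_i-\min P)/36$ and $R=N'/8$. It requires $2R\le N/2$ rounds, and these
are available. Let $Q_i=P_i-36U_i$, where $U_i$ is the final value of the
counter. The lemma and the first inequality in~\eqref{eqn:W}, applied in both
directions of each link, give
\begin{equation}\label{eqn:Q}
\min P\le Q_i\le\max P\qquad\abs{Q_i-Q_j}\le144\ \text{ for neighbors }i,j.
\end{equation}

\medskip\noindent\emph{Step 5: the next epoch follows the plan.}
Let $f_i'=w_i(s_e)-u_i'$, so that $N'f_i'=Q_i-x_i(s_{e+1})$. By (ii)
and~\eqref{eqn:Q}, $N'\abs{f_i'-f_j'}\le294$. Applying~\eqref{eqn:incr} to
epoch $e+1$ and using~\eqref{eqn:H},
\[
z(s_{e+2})=z(s_{e+1})+N'\bigl(H(f_i')-H(f_j')\bigr)\pm2.02
=Q_i-Q_j\pm(2.94+2.02).
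\]
Thus $\abs{z(s_{e+2})}\le149$, which gives (ii) for $e+1$. In the same way,
$x_i(s_{e+2})=Q_i\pm(0.1N'+1.01)$. By (iii) and~\eqref{eqn:Q} we have
$\abs{Q_i}\le1.25s_{e+1}+N'$. Since $N'\ge16$, this gives (iii) for $e+1$.

\medskip
The induction is complete, so~\eqref{eqn:171} holds for all $s\ge0$. It also
holds for $-d/M\le s\le0$, where $\abs{x_i}\le1$. Then~\eqref{eqn:bz} gives
$\abs{b_\ji(t)}\le175q$ for all $t\ge0$, and the result follows
from~\eqref{eqn:q}.
\end{proof}

Under (B1), every node of every network runs the same controller, which
depends only on $\rho$, $l$, $p$ and $\varepsilon$. Its counters and its
frequency resolution grow without bound over time. Under (B2) both are
bounded, and the network enters only through a bound on its diameter.

\paragraph{Message passing.} The measurement errors above are arbitrary, so
the proof also applies in the usual model of gradient clock
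synchronization~\cite{fanlynch,llw}. There, each node has a hardware clock,
exchanges messages with its neighbors, and outputs a logical clock.

\begin{cor}\label{cor:gcs}
Suppose the nodes of a connected undirected graph start together. Suppose
their hardware clocks have constant unknown rates in
$[\exp(-\rho),\exp(\rho)]$, where $0<\rho\le3\times10^{-4}$, and each message
has an arbitrary delay in $[0,1]$. There is an algorithm, independent of the
graph, whose logical clocks have rates in $[\exp(-16\rho),\exp(16\rho)]$ and
differ between neighbors by at most an absolute constant at all times.
\end{cor}

\begin{proof}
Let the logical clock $\theta_i$ start at zero and run at rate
$\omega_i\exp(c_i)$, where $\omega_i$ is the hardware rate. Each node sends
$\theta_i$ to its neighbors whenever it is an integer. The largest value
received from $j$, or zero if there is none, is within $3$ of $\theta_j(t)$.
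Node $i$ can therefore sample $\theta_j-\theta_i$ with error at most $3$. Run
the controller with $l=d=0$, $p=1$, $\varepsilon=3$ and $\Nmax=\infty$.
Equation~\eqref{eqn:x} holds with $w_i=\rho^{-1}\log\omega_i$ and
$G(\xi)=(1-\exp(-\rho\xi))/\rho$, and this $G$ satisfies~\eqref{eqn:G}. All
rates are $1\pm1/200$, so Lemma~\ref{lem:meas} holds with $\theta_j-\theta_i$ in
place of $b_\ji$. The proof of Theorem~\ref{thm:sampled} now applies unchanged.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Arbitrary controllers}

\begin{thm}\label{thm:lower}
Suppose node $i$ has incoming links of latency $l$ from two distinct nodes
$j$ and $j'$. For any deterministic controller in the abstract frame model
whose corrections have magnitude at most $\frac12$, there are constant
frequencies in $[1-\rho,1+\rho]$ for which, with $\varepsilon=0$, some buffer
reaches
\[
\abs{b}\ge\max\{\rho l,\ \rho p/6\}-1 .
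\]
\end{thm}

\begin{proof}
Take $\omega_j=1+\rho$ and $\omega_{j'}=1-\rho$. Whatever the controller does,
\[
b_\ji(l)-b_{j'\to i}(l)=\gamma_\ji(0)-\gamma_{j'\to i}(0)>2\rho l-2,
\]
which gives the first bound.

For the second, all frequencies are less than $2$, so no node takes a second
sample by time $t=p/2$. The first samples are all zero, so the first
corrections do not depend on the frequencies. If $c$ is the first correction
at node $i$, then $\phi_i(t)=\omega_it+c\,(t-d/\omega_i)^+$. As a function of
$\omega_i$ this has slope at least $t-\abs ct/\omega_i\ge t/3$. Changing
$\omega_i$ from $1-\rho$ to $1+\rho$ therefore changes $\phi_i(t)$ by at least
$\rho p/3$, and leaves all other phases unchanged up to time $t$. So
$b_\ji(t)$ changes by at least $\rho p/3-1$, and one of its two values
satisfies the bound.
\end{proof}

A buffer holds at least one frame. Theorems~\ref{thm:sampled}
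and~\ref{thm:lower} therefore determine the smallest buffer size that can be
guaranteed in the abstract frame model, for constant frequencies and
corrections of magnitude at most $\frac12$. On every connected bidirectional
graph with at least three nodes and all latencies equal to $l$, it is
\[
\Theta\bigl(1+\rho(l+p)\bigr),
\]
with absolute implied constants.

\subsection{Linear controllers}

For the rest of this section we use the fluid model, with constant
frequencies $\omega\in[1-\rho,1+\rho]^n$ and all latencies equal to $l>0$.

\paragraph{Proportional control.} Let $c_i=k_P\sum_{j\mid j\to i}b_\ji$ with
$k_P>0$, on a bidirectional ring with $n\ge4$ even. Let one arc of $n/2$ nodes
have frequency $1+\rho$, and the other $1-\rho$. By~\cite{source} the
occupancies converge, and the frequencies converge to a common value, which
for this graph is the mean base frequency $1$. In the limit, the buffers at
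each fast node sum to $-\rho/k_P$. By~\eqref{eqn:fluid}, the two buffers of a
link between fast nodes sum to $2\rho l$. Summing over the fast arc, one of the
two buffers fed from outside it has
\[
\abs b\ge\frac{\rho n}{4k_P}+\frac{\rho l(n-2)}2 .
\]
This grows linearly with $n$ for every choice of gain.

\paragraph{General controllers.} Now let $c_i$ be any causal function of the
signals $b_\ji$ at node $i$. It may depend on the node, the time and the whole
graph. We assume that the controller is \emph{well posed}, meaning that
$\omega_i$ and the incoming signals $\phi_j(\cdot-l)-\phi_j(-l)$ on $[0,t]$
determine a unique $\phi_i$ on $[0,t]$. Two properties follow.
\begin{itemize}
\item[(P1)] Up to time $rl$, the function $\phi_i$ depends only on the
  frequencies of nodes that have a path to $i$ of at most $r$ edges. This
  follows by induction on $r$.
\item[(P2)] Replacing $\omega$ by $\omega+\alpha\one$ adds $\alpha t$ to every
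  $\phi_i(t)$, because this change leaves~\eqref{eqn:fluid} unaltered.
\end{itemize}
We call the controller \emph{linear} if each of the causal functions is
affine. This includes proportional-integral control, and resetting offsets
at prescribed times. By uniqueness of solutions, $\phi(t)$ is then affine in
$\omega$.

An undirected graph has expansion $\chi$ if every set $S$ of at most $n/2$
nodes has at least $\chi\abs S$ edges leaving it. For some fixed $\chi>0$
there are arbitrarily large $3$-regular graphs with expansion
$\chi$~\cite{bollobas}.

\begin{thm}\label{thm:linear}
Consider the fluid model on a bidirectional $3$-regular graph with $n\ge6$
nodes, expansion $\chi$ and all latencies equal to $l>0$. For every well-posed
linear controller there are constant frequencies in $[1-\rho,1+\rho]$ for which
some buffer reaches
\[
\abs b\ge\tfrac23\,\chi\rho l\,\floor{\log_2(n/6)} .
\]
\end{thm}

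\begin{proof}
Let $r=\floor{\log_2(n/6)}$ and $t=rl$, and define
$\psi_i=\phi_i(t)+\phi_i(t-l)-\phi_i(-l)$. By~\eqref{eqn:fluid}, neighbors
satisfy
\begin{equation}\label{eqn:psi}
b_\ji(t)-b_\itoj(t)=\psi_j-\psi_i .
\end{equation}
By linearity, $\psi=F\omega+\psi^0$ for some matrix $F$ and vector $\psi^0$. By
(P2), $F\one=2t\one$. By (P1), each column of $F$ is supported on a ball of
radius $r$, which has at most $3\cdot2^r\le n/2$ nodes.

If $f\in\R^n$ is supported on at most $n/2$ nodes, then integrating the
expansion inequality over the level sets of $\abs f$ gives
$\sum_{\{i,j\}}\abs{f_i-f_j}\ge\chi\sum_i\abs{f_i}$, where the first sum is over
undirected edges. Apply this to each column of $F$ and add. Writing $F_i$ for
row $i$,
\[
\sum_{\{i,j\}}\lVert F_i-F_j\rVert_1\ge\chi\sum_i\lVert F_i\rVert_1\ge2\chi nt .
\]
There are $3n/2$ undirected edges, so one of them has
$\lVert F_i-F_j\rVert_1\ge4\chi t/3$. At some corner of $[1-\rho,1+\rho]^n$ we
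then have $\abs{\psi_i-\psi_j}\ge4\chi\rho t/3$, and~\eqref{eqn:psi} gives the
result.
\end{proof}

Lemma~\ref{lem:meas}, and hence Theorem~\ref{thm:sampled}, remain true when the
floors are deleted. So the gap between linear and nonlinear control is not
caused by the fluid approximation.

\paragraph{Directed networks.} Some dependence on cycle length, as in
Theorem~\ref{thm:brake}, is unavoidable for the general controllers above,
linear or not. From a root, draw two disjoint directed paths, each with $g-2$
further nodes, ending at $j$ and $j'$. Add a node $i$, with edges from $j$ and
$j'$ and an edge to the root. Every edge lies on a cycle of $g$ edges. Give one
path frequency $1+\rho$ and the other $1-\rho$, and then exchange these
frequencies. At $t=(g-2)l$, properties (P1) and (P2) show that the exchange
alters $b_\ji(t)-b_{j'\to i}(t)$ by $4\rho t$. In one of the two cases, some
buffer therefore reaches $\abs b\ge(g-2)\rho l$.

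\section{Related work}

The mechanism originates with Spalink~\cite{spalink}. The abstract frame
model, and the design problem considered here, are from~\cite{bms}. The
closest analysis of occupancy is~\cite{source}, from which we take the
directed model with latencies and the initial conditions. In fluid models,
the performance of proportional-integral control is related to resistance
distance in~\cite{res}, and methods for centering the buffers after
convergence are given in~\cite{reframing,rotation}. The hardware
of~\cite{hardware} uses counters in place of real buffers during startup,
because the occupancies can then become large. Our bounds include that
period.

Up to latency and rounding terms, occupancy is the skew between neighboring
clocks. Minimizing this skew is the gradient clock synchronization problem of
Fan and Lynch~\cite{fanlynch}. Lenzen, Locher and Wattenhofer~\cite{llw} showed
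that, for fixed rate bounds, the optimal skew is $\Theta(\log D)$ when delays
and hardware rates both vary adversarially. Bund et al.~\cite{pals} gave a
hardware design which achieves this using only measured offsets. The lower
bound uses rates that change over time. Corollary~\ref{cor:gcs} shows that,
with a simultaneous start, varying delays alone do not force any growth.

The closest result to Theorem~\ref{thm:sampled} is by Lenzen~\cite{lenzen}, who
also exploits stability. He bounds the skew by $O(\Delta+\delta\log_\sigma D)$,
where $\Delta$ bounds the measurement error, $\delta$ bounds its variation, and
$\sigma$ is the ratio of the available correction to the frequency error.
Rounding errors vary over their whole range, so for frame counts $\delta$ is
comparable to $\Delta$. He also increases $\sigma$ by locking stable oscillators
to a reference node. This can make the logarithm bounded, and it can tolerate
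faster wander than (B2). However, it uses messages, a designated root and
parameters that depend on the network, and it applies after a stabilization
time that grows with $D$. Under (B1) we need none of these.

Constant skew is also known to be possible when clocks may stop or nearly
stop. Examples are synchronizers~\cite{awerbuch}, blocking FIFOs~\cite{lsn},
and the algorithm of Pussente and Barbosa~\cite{pussente}, whose minimum clock
rate decreases with the diameter. The controller~\eqref{eqn:brake} borrows the
idea of waiting for the slowest neighbor, but keeps every frequency within
$5\rho$ of nominal. Inequality~\eqref{eqn:convex} plays the role that
monotonicity plays in max-plus systems~\cite{baccelli}.

The ingredients of the sampled controller are familiar. They are Manchester
coding, doubling epochs, and the Bellman--Ford iteration. Using control
actions to carry information goes back to Witsenhausen~\cite{witsenhausen}. Our
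controller reads only its own buffers, as~\cite{bms} requires, but it does use
them deliberately as a channel. Limitations of linear relative feedback in
large networks are studied in~\cite{bamieh}, for stochastic disturbances on
lattices. The expansion argument in Theorem~\ref{thm:linear} is adapted from
lower bounds for embeddings into $\ell_1$~\cite{llr}.

\section{Conclusions}

For bidirectional bittide networks with constant base frequencies and a
simultaneous start, the necessary buffer size is determined by the oscillator
tolerance, the link latency and the sample period. Up to constant factors,
the size and shape of the network play no role. The growth seen under
proportional control is caused by the controller, and in the fluid model no
linear design removes it on all networks.

Several questions remain. The simple controller of Section~\ref{sec:brake} has
small constants, but we have analyzed it only with continuous monitoring and
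fixed latencies. The sampled controller tolerates bounded measurement errors,
but its constants are large, and at present-day diameters the logarithmic
bounds may be numerically smaller. It would be valuable to have one controller
with both advantages. We have also not determined the largest wander rate
that permits a size-independent bound, nor treated nodes that join or leave a
running network.

\end{document}
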